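# Active Learning of Linear Separators in the Non-realizable Case: A Square Root Law for the Uniform Distribution at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the best classifier in the hypothesis class may have error $\beta$, an active learner needs $\Omega(\beta^2/\epsilon^2)$ labels to get within $\epsilon$ of it. Kääriäinen showed that this holds even for linear separators, uniformly distributed objects and deterministic labels, and asked how the complexity of the class enters the bound. For worst-case distributions, the missing factor is known to be the VC dimension $d$. We show that for homogeneous linear separators under the uniform distribution on the sphere, it is about $\sqrt d$ in the limit $\epsilon\to0$.

More precisely, let $\beta\le 1/32$ and $L_*=\min\{d,\ln(\beta/\epsilon)\}$. For $\epsilon\le\beta^4$, we give a learner that, given $\beta$, uses $O\big((d/\sqrt{L_*}+\ln(1/\delta))\beta^2/\epsilon^2\big)$ labels. Conversely, for every $\eta>0$, large $d$ and $\epsilon\le\beta e^{-2\sqrt d}$, every learner needs $(d^{1-\eta}/\sqrt{L_*})\beta^2/\epsilon^2$ labels, even if it can query arbitrary points and the labels are deterministic. Our learner may output a Boolean combination of separators. Leaving the class is necessary: for large $d$ and small $\epsilon/\beta$, a learner that outputs a single separator needs $\Omega(d\beta^2/\epsilon^2)$ labels.

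## 1 Introduction

Linear separators under the uniform distribution are the standard example of a problem on which active learning gives exponential savings. Kääriäinen [1] showed that these savings disappear without the realizability assumption. If the best separator is only known to have error at most $\beta$, then $\Omega(\beta^2/\epsilon^2\cdot\ln(1/\delta))$ labels are needed. His bound holds when the distribution of the objects is known, the labels are a function of the objects, and the learner can query any point and output any classifier. It does not depend on the complexity of the class, and he left open how much it can be raised by taking that complexity into account.

The distribution-free version of this question has been settled. For a class of VC dimension $d$, Beygelzimer, Dasgupta and Langford [2] proved the lower bound $\Omega(d\beta^2/\epsilon^2)$ by placing the distribution on a shattered set (see also [3]). Hanneke [4] recently gave an algorithm whose leading term matches this bound for every class. For linear separators under the uniform distribution, the methods of [5, 6] lead to the same dependence on $d$. For example, the leading term in [6] is $d\beta^2/\epsilon^2\cdot\ln^2(\beta/\epsilon)$. We know of no earlier upper bound for this problem that is sublinear in $d$, and it is natural to expect that $d\beta^2/\epsilon^2$ is the answer here, too.

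We show that it is not. Fix $\beta\le1/32$ and $\delta=1/4$, and let $\epsilon\le\min\{\beta^4,\beta e^{-d}\}$. Then the optimal label complexity in the model of [1] is
$$d^{1/2+o(1)}\,\beta^2/\epsilon^2\qquad(d\to\infty).$$
Thus, the lower bound of [1] can be raised by a polynomial factor in this example, and the best possible exponent is $1/2$. Our bounds agree up to $d^{o(1)}$ already for $\epsilon\le\min\{\beta^4,\beta e^{-2\sqrt d}\}$.

The upper bound rests on a dichotomy. Either some Boolean combination of nearly optimal separators is at least as good as the best separator, and we output it, or any moderate number of them disagree only on a set of probability $O(\beta)$. In the latter case, the nearly optimal separators have much smaller covering numbers than a ball of radius $\beta$. Combining near-minimizers into a classifier outside the class is an established idea, see [7] and the references there. Charging their disagreements to the error of the best classifier is central in [4]. Our contribution is to use such combinations to reduce the entropy of the candidate set. The gain cannot be had inside the class, as we show by an $\Omega(d\beta^2/\epsilon^2)$ lower bound for learners that output a separator.

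For the matching lower bound, we hide a weak signal in one of $\sqrt d$ thin bands. The difficulty is that the learner might test a band cheaply by concentrating its queries on nearby points. We prevent this by adding to each band a random decoy, which masks concentrated queries but is too complex to be exploited for prediction. What remains is the problem of detecting a rank one tensor from adaptive measurements. We treat it by a truncated second moment argument. Such arguments have been used for spiked tensors in [8] and for adaptive queries in [9]. Signals of high degree in hidden directions are familiar from statistical query lower bounds [10].

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 the lower bounds, first with random labels and then with deterministic ones. Section 5 lists what remains open.

## 2 Learning Model

Objects are uniformly distributed on the unit sphere of $\mathbb R^d$, $d\ge2$, and labels are in $\{-1,1\}$. The comparison class $F$ consists of the separators $x\mapsto\operatorname{sign}\langle w,x\rangle$ with $w\neq0$. We write $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$ and $\nu=\min_{h\in F}\operatorname{err}(h)$. Let $\mathcal P_\beta$ be the set of problems with this marginal and $\nu\le\beta$. Let $\mathcal P_\beta^{\rm det}$ be the subset in which $Y$ is a function of $X$.

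A query to a point $x$ returns an independent draw from $P(Y\mid X=x)$. Following [1], a learner is *$(\epsilon,\delta)$-successful* on a set of problems if on each of them its output $\hat h$ satisfies $\operatorname{err}(\hat h)\le\nu+\epsilon$ with probability at least $1-\delta$. The output can be any classifier. The learner is *proper* if always $\hat h\in F$. Our algorithm only filters a stream of unlabeled examples and never repeats a query, while our lower bounds allow arbitrary queries. We do not consider running time.

Throughout, $0<\beta\le1/32$, $0<\delta\le1/4$, and
$$L=\ln(\beta/\epsilon),\qquad L_*=\min\{L,d\}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$.

We may work with a standard Gaussian marginal instead of the uniform one. For the upper bound, the learner multiplies each object by an independent $\chi_d$ radius. For the lower bounds, a problem with Gaussian marginal projects to a problem on the sphere. A query to the projected problem is simulated by a query at a fresh $\chi_d$ multiple of the point, and classifiers on the sphere have the same error in both problems.

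If $t$ is standard normal and independent of $a,a'\ge0$, and $s\ge0$ is fixed, then
$$\mathbb P(a<|t|\le a')\le\mathbb E(a'-a)_+,\qquad \mathbb E(|t|-s)_+\le e^{-s^2/2}.\tag{1}$$
Besides Bernstein's inequality, we use the following standard facts [11, 12].

- In a class of VC dimension $D$, a sample of size $O((D+\ln(1/\delta))/\Delta^2)$ estimates all errors within $\Delta$ with probability $1-\delta$.
- A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. Hence its mean and median differ by at most $\lambda$.
- (Sudakov) If $u_1,\dots,u_M$ are *$a$-separated*, meaning that their pairwise distances are at least $a$, then $\mathbb E\max_i\langle u_i,z\rangle\ge ca\sqrt{\ln M}$ for standard Gaussian $z$.
- (Bonami) A polynomial $f$ of degree $\ell$ in independent uniform signs satisfies $\|f\|_4^2\le3^\ell\|f\|_2^2$.

## 3 Positive Result

In this section $\epsilon\le\beta^4$, and all constants are absolute. Put $M=\lceil e^{L/4}\rceil$ and $\Delta=\beta/(20M)$.

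For $h_0,\dots,h_M\in F$, let $D_i=\{x:h_i(x)\ne h_0(x)\}$, and consider the classifier obtained by flipping $h_0$ on $D_M\cap(D_1\cup\dots\cup D_{M-1})$. Let $F_M$ be the class of all such classifiers. Repetitions among the $h_i$ are allowed, so $F\subset F_M$ and shorter unions are covered as well. By Sauer's lemma, $F_M$ has VC dimension $O(dM\log M)$.

The algorithm is shown in Figure 1. The region $\mathcal R$ and the finite set $V_\epsilon\subset V$ are defined below.

```
Label n1 random examples.
Let h0 minimize the empirical error over F, and call that error ν̂.
if some f in F_M has empirical error at most ν̂ − 2Δ
    output f
else
    V = separators with empirical error at most ν̂ + 2Δ
    label the next n2 examples that fall in the region R
    output a member of V_ε with the fewest mistakes on them
```
**Fig. 1.** The learner either finds a classifier as good as all of $F$ or shrinks the set of candidates.

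We choose $n_1=O((dM\log M+\ln(1/\delta))/\Delta^2)$ so that, with probability $1-\delta/2$, all empirical errors in $F_M$ are within $\Delta$ of the true ones. We condition on this event.

**Lemma 1.** *In the first branch, $\operatorname{err}(f)\le\nu$. In the second branch, $V$ contains an optimal separator, and all $h_1,\dots,h_M\in V$ satisfy $\mathbb P(D_1\cup\dots\cup D_M)\le3\beta$.*

*Proof.* We have $|\hat\nu-\nu|\le\Delta$. This gives the first claim and shows that $V$ contains an optimal separator. In the second branch, the members of $V$ have error in $[\nu,\nu+4\Delta]$, and the members of $F_M$ have error at least $\nu-4\Delta$.

Consider the signed measure $\mu(A)=\mathbb E[Yh_0(X)1_A(X)]$, which is the increase in error caused by flipping $h_0$ on $A$. With $U_i=D_1\cup\dots\cup D_i$, we get $\mu(D_i)\le4\Delta$ and $\mu(D_i\cap U_{i-1})\ge-8\Delta$. Hence
$$\mu(U_i)-\mu(U_{i-1})=\mu(D_i)-\mu(D_i\cap U_{i-1})\le12\Delta.$$
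It follows that $\mathbb P(U_M)\le\mu(U_M)+2\operatorname{err}(h_0)\le12M\Delta+2\beta+8\Delta\le3\beta$. □

Now consider the second branch. Choose coordinates $x=(t,z)$ in which $h_0(x)=\operatorname{sign}t$. By Lemma 1, each member of $V$ makes an angle of at most $3\pi\beta$ with $h_0$. It can therefore be written as $h_u(x)=\operatorname{sign}(t+\langle u,z\rangle)$ with $\|u\|\le12\beta$, and we identify it with $u$. Note that $\mathbb P(h_u\ne h_{u'})\le\|u-u'\|$. For $a>0$, let $V_a$ be a maximal $a$-separated subset of $V$.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, with $r=4C_0\beta/\sqrt{L_*}$,*
$$\ln|V_a|\le (C_0\beta/a)^2\quad(a\ge r),\qquad \ln|V_a|\le2d\ln(3r/a)\quad(a<r).$$
*Moreover, the region*
$$\mathcal R=\Big\{|t|\le\beta+\max_{u\in V_r}|\langle u,z\rangle|+r\min\{\|z\|,\sqrt{2L}\}\Big\}$$
*satisfies $\beta/2\le\mathbb P(\mathcal R)\le C\beta$, and $\mathbb P(h_u\ne h_0,\ X\notin\mathcal R)\le C\epsilon$ for all $u\in V$.*

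*Proof.* Take at most $M$ points $u_i\in V$ and let $S=\max_i|\langle u_i,z\rangle|$. Given $z$, some $h_{u_i}$ differs from $h_0$ on an interval of values of $t$ that has length $S$ and an endpoint at $0$. Lemma 1 thus gives $\mathbb E[\Phi(S)-1/2]\le3\beta$. A median $s$ of $S$ then satisfies $\Phi(s)-1/2\le6\beta$, so $s\le25\beta$. Since $S$ is $12\beta$-Lipschitz,
$$\mathbb ES\le37\beta.\tag{2}$$

By Sudakov's inequality, any $a$-separated set of $M'\le M$ points of $V$ has $\ln M'\le(C_0\beta/a)^2$. For $a\ge r$, the right side is at most $L_*/16<\ln M$. Hence $|V_a|<M$, and the first bound follows. For $a<r$, cover $V$ by the balls of radius $r$ around $V_r$. Each ball holds at most $(3r/a)^d$ points of $V_a$, which gives the second bound.

The bounds on $\mathbb P(\mathcal R)$ follow from (1), (2) and $r\sqrt{2L_*}\le C\beta$. Finally, let $u'\in V_r$ be within distance $r$ of $u$. If $h_u\ne h_0$, then $|t|\le|\langle u',z\rangle|+|\langle u-u',z\rangle|$. The last term never exceeds $r\|z\|$, so (1) gives
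$$\mathbb P(h_u\ne h_0,\ X\notin\mathcal R)\le\mathbb E\big(|\langle u-u',z\rangle|-r\sqrt{2L}\big)_+\le re^{-L}\le C\epsilon.\qquad\square$$

**Theorem 1.** *Let $\beta\le1/32$, $\epsilon\le\beta^4$ and $\delta\le1/4$. There is a learner that, given these parameters, is $(\epsilon,\delta)$-successful on $\mathcal P_\beta$ and uses at most*
$$n=O\left(\Big(\frac d{\sqrt{L_*}}+\ln\frac1\delta\Big)\frac{\beta^2}{\epsilon^2}\right)$$
*labels and, in expectation, $O(n/\beta)$ unlabeled examples.*

*Proof.* Let $n_2=\lceil(d/\sqrt{L_*}+\ln(1/\delta))e^{2L}\rceil$. Since $\beta^{-2}\le e^{2L/3}$ and $M^3\log M\le Ce^L$, we have
$$n_1\le C(d+\ln(1/\delta))e^{5L/3}\le Cn_2.$$
The number of unlabeled examples follows from $\mathbb P(\mathcal R)\ge\beta/2$. It suffices to show that the second branch has excess error $O(\epsilon)$, as we can then run the algorithm with $\epsilon/C$.

Let $q=\mathbb P(\mathcal R)$, let $\hat e(u)$ be the empirical error of $h_u$ on the second sample, and put
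$$Z(u)=q\,\hat e(u)-\mathbb P(h_u(X)\ne Y,\ X\in\mathcal R).$$
Let $a_i=2^i\epsilon$, and let $I=O(L)$ be the first index with $a_I>24\beta$, so that $V_{a_I}$ is a single point. For $0\le i<I$, link each $u\in V_{a_i}$ to some $u'\in V_{a_{i+1}}$ within distance $2a_i$.

The difference $Z(u)-Z(u')$ is a centered average of variables bounded by $q$ with second moment at most $2qa_i$. By Bernstein's inequality and the union bound, with probability $1-\delta/2$ all links satisfy
$$|Z(u)-Z(u')|\le C\sqrt{\frac{\beta a_iJ_i}{n_2}}+\frac{C\beta J_i}{n_2},\qquad J_i=\ln|V_{a_i}|+(I-i)+\ln\frac8\delta.$$
Summing separately over $a_i\ge r$ and $a_i<r$, Lemma 2 gives
$$\sum_i\sqrt{a_i\ln|V_{a_i}|}\le C\big(\beta/\sqrt r+\sqrt{rd}\big)\le C\sqrt{\beta d/\sqrt{L_*}}.$$
The other parts of $J_i$ contribute at most $C\sqrt{\beta\ln(1/\delta)}$ to $\sum_i\sqrt{a_iJ_i}$. So the square root terms along a chain add up to at most $C\beta e^{-L}=C\epsilon$. The linear terms add up to at most $C\beta L^2(d+\ln(1/\delta))/n_2\le C\epsilon$.

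Thus, $Z$ varies by $O(\epsilon)$ on $V_\epsilon$. By Lemma 2, the error incurred outside $\mathcal R$ also varies by $O(\epsilon)$. Since $V_\epsilon$ contains a separator with error at most $\nu+\epsilon$, the output has error $\nu+O(\epsilon)$. □

Labeling every example in the stream turns the algorithm into a passive learner. For small enough $\epsilon$, it needs $O((\sqrt d+\ln(1/\delta))\beta/\epsilon^2)$ examples in expectation. The savings in $d$ therefore come from leaving the class $F$, and the additional factor $\beta$ comes from choosing the queries.

## 4 Negative Result

Call a random problem *hard for $n$ queries* if it has the following two properties.

1. The separator $\operatorname{sign}x_1$ always has error at most $\beta/2$.
2. Every learner that makes at most $n$ queries has $\operatorname{err}(\hat h)\ge\nu+2\epsilon$ with probability at least $3/4$, taken over the problem and the run.

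We first construct hard problems with random labels and then make the labels deterministic.

### 4.1 Lower Bound for the Noisy Case

Fix $0<\theta\le1/12$ and an integer $\ell>12/\theta$ with $\ell\equiv1\pmod4$. In Lemmas 3–5, constants may depend on $\theta$ and $\ell$. Asymptotic statements refer to $k\to\infty$ and are uniform in all other parameters.

Put $p=\ell k$ and $N=k^\ell$. Split a vector $z\in\mathbb R^p$ into blocks $z^{(1)},\dots,z^{(\ell)}\in\mathbb R^k$, and write $z^\otimes=z^{(1)}\otimes\dots\otimes z^{(\ell)}\in\mathbb R^N$. For $v\in\{-1,1\}^p$, let $s_v=v^\otimes/\sqrt N$, a unit vector. We write $\preceq$ for the semidefinite order and $\|\cdot\|_F$ for the Frobenius norm.

A *sensing strategy* runs for a fixed finite number of steps. In step $t$, it chooses $u_t\in\mathbb R^N$ using its past observations and auxiliary randomness. It then observes $y_t=\langle u_t,s\rangle+\xi_t$, where $\xi_t$ is a fresh standard normal variable. Its *record* consists of the auxiliary randomness and the observations. Under $\mathbb P_0$ we have $s=0$, and under $\mathbb P_1$ we have $s=s_v$ with $v$ uniform.

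The first lemma shows that well spread measurements reveal little, however adaptively they are chosen.

**Lemma 3.** *Suppose that $D=\sum_tu_tu_t^\top$ satisfies $\|D\|_F\le k^{1-3\theta}\sqrt N$ for every record. Let the event $\mathcal E$ and the vector $H$, with $\|H\|\le1$, be determined by the record. Then*
$$\mathbb P_1(\mathcal E)\le13\sqrt{\mathbb P_0(\mathcal E)}+o(1),\qquad \mathbb P_1(|\langle H,s_v\rangle|>1/k)=o(1).$$

*Proof.* Put $\tau=k^{1-3\theta}$, $\tau'=k^{1-2\theta}$, $\kappa=k^6$ and $\rho=k^{-1/16}$.

*Step 1: splitting the measurements.* Let $D_t=\sum_{i\le t}u_iu_i^\top$, and write $u_t=u_t'+u_t''$ with
$$u_t'=\kappa(D_t+\kappa I)^{-1}u_t,\qquad u_t''=D_t(D_t+\kappa I)^{-1}u_t.$$
Let $A_t=\sum_{i\le t}u_i'u_i'^\top$ and $B_t=\sum_{i\le t}u_i''u_i''^\top$, with final values $A$ and $B$. The Sherman–Morrison formula gives
$$u_t'u_t'^\top\preceq\kappa^2\big[(D_{t-1}+\kappa I)^{-1}-(D_t+\kappa I)^{-1}\big],$$
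so $A_t\preceq\kappa I$. Since $x^2/(x+\kappa)^2\le x/\kappa$ for $x\ge0$, we have $\|u_t''\|^2\le u_t^\top D_tu_t/\kappa\le u_t^\top Du_t/\kappa$. Hence $\operatorname{tr}B\le\|D\|_F^2/\kappa$. Using also $B\preceq2D+2A$ and $\operatorname{tr}D\le\sqrt N\|D\|_F$, we obtain
$$\operatorname{tr}D\le\tau N,\qquad\operatorname{tr}B\le k^{-4}N,\qquad\|B\|_F\le4k^6\sqrt N.\tag{3}$$

*Step 2: truncation.* Say that $v$ is *on* in step $t$ if $s_v^\top D_ts_v\le\tau'$ and $s_v^\top B_ts_v\le1/k$. This is decided before $y_t$ is observed, and a $v$ that is off stays off. Let $a_t(v)=\langle u_t,s_v\rangle$ if $v$ is on, and $a_t(v)=0$ otherwise.

Let $\mathbb Q$ be the joint law of a uniform $v$ and the record when $y_t=a_t(v)+\xi_t$. Given $v$, the density of the record with respect to $\mathbb P_0$ is
$$\Lambda(v)=\exp\sum_t\big(a_t(v)y_t-a_t(v)^2/2\big).$$

*Step 3: a second moment bound.* For functions of $v$, let $T_\rho$ be the operator that multiplies the Fourier part of degree $j$ by $\rho^j$. We claim that for large $k$,
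$$\mathbb E_0\|T_\rho\Lambda\|_2^2=\mathbb E_0\mathbb E_{v,v'}\Lambda(v)\Lambda(v')\le150.\tag{4}$$
Here $v,v'$ are uniform sign vectors with coordinatewise correlation $\rho^2$, independent of the record.

Let $\mathcal F$ be the event that $\max_t|s_v^\top A_ts_{v'}|>2$. To bound its probability, fix the record, $v$ and $t$. We compute $\langle A_ts_v,s_{v'}\rangle$ by contracting the tensor $A_ts_v$, of norm at most $\kappa$, with the vectors $v'^{(i)}/\sqrt k$ one at a time.

Write $v'^{(i)}=\rho^2v^{(i)}+\zeta$. The coordinates of $\zeta$ are independent and centered, and each ranges over an interval of length 2. So $\langle e,\zeta\rangle$ is 1-subgaussian for every unit vector $e$, and $\mathbb E\exp(\langle e,\zeta\rangle^2/4)\le\sqrt2$. Applying convexity to the rows of a fixed matrix $\Xi\neq0$, we get
$$\mathbb E\exp\big(\|\Xi\zeta\|^2/(4\|\Xi\|_F^2)\big)\le\sqrt2.$$
Thus, except with probability $\sqrt2\exp(-k^{1-\theta}/4)$, a contraction multiplies the norm by at most $\rho^2+k^{-\theta/2}\le2k^{-\theta/2}$. After $\ell$ such contractions, the norm is at most $2^\ell k^{6-\theta\ell/2}\le1$.

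Group the times $t$ by the integer part of $\operatorname{tr}A_t$. There are at most $\kappa N+1$ groups. Since $A_t$ is nondecreasing, the matrices within a group differ by less than 1 in operator norm. Therefore
$$\mathbb P(\mathcal F)\le\sqrt2\,\ell(\kappa N+1)\exp(-k^{1-\theta}/4).$$

Next let $X=\sum_ta_t(v)a_t(v')$, so that $X\le\tau'$. Let $\sigma$ be the last step in which both $v$ and $v'$ are on, or $0$ if there is none. Let $U=(\langle u_t,s_v\rangle)_{t\le\sigma}$ and $R=(\langle u_t'',s_v\rangle)_{t\le\sigma}$, and define $U',R'$ from $v'$ in the same way. Then $\|U\|,\|U'\|\le\sqrt k$ and $\|R\|,\|R'\|\le1/\sqrt k$. Hence
$$X=\langle U,U'\rangle\le\langle U-R,U'-R'\rangle+3=s_v^\top A_\sigma s_{v'}+3,$$
and $X\le5$ outside $\mathcal F$.

Finally, $\Lambda(v)\Lambda(v')=We^X$, where $W$ is the likelihood ratio for the predictable means $a_t(v)+a_t(v')$. The squares of these means sum to at most $4\tau'$, so $\mathbb E_0W=1$ and $\mathbb E_0W^2\le e^{4\tau'}$. By Cauchy–Schwarz, the expectation in (4) is at most
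$$e^5+e^{3\tau'}\sqrt{\mathbb P(\mathcal F)}=e^5+o(1).$$
This proves (4). Consequently, any function $f$ of $v$ and the record satisfies
$$\mathbb E_{\mathbb Q}f=\mathbb E_0\langle T_\rho\Lambda,T_{1/\rho}f\rangle\le13\big(\mathbb E_0\|T_{1/\rho}f\|_2^2\big)^{1/2}.\tag{5}$$

*Step 4: the truncation rarely happens.* Let $f(v)=s_v^\top Es_v$ with $E\succeq0$, and let $f_{2i}$ be its Fourier part of degree $2i$, for $0\le i\le\ell$. There are no other parts. Each character of degree $2i$ that occurs comes from $2^ik^{\ell-i}$ entries of $E$, so Cauchy–Schwarz gives
$$\|f_{2i}\|_2\le Ck^{-i/2}\|E\|_F/\sqrt N.$$
Diagonalizing $E$ and applying Bonami's inequality also gives $\|f_{2i}\|_2\le\|f\|_2\le3^\ell\operatorname{tr}E/N$. Take the geometric mean of these two bounds with weights $1/4$ and $3/4$. The resulting factor $k^{-i/8}$ cancels $\rho^{-2i}$, so
$$\|T_{1/\rho}f\|_2\le C\Big(\frac{\operatorname{tr}E}N\Big)^{3/4}\Big(\frac{\|E\|_F}{\sqrt N}\Big)^{1/4}.\tag{6}$$

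By (3), (5) and (6), we have $\mathbb E_{\mathbb Q}\,s_v^\top Ds_v\le C\tau$ and $\mathbb E_{\mathbb Q}\,s_v^\top Bs_v\le Ck^{-3/2}$. By Markov's inequality, $v$ stays on throughout with $\mathbb Q$-probability $1-o(1)$. On that event $\mathbb Q$ and $\mathbb P_1$ have the same density, so their total variation distance is $o(1)$.

The first claim now follows from (5) with $f=1_{\mathcal E}$. For the second, apply (5) and (6) with $E=HH^\top$. This gives $\mathbb E_{\mathbb Q}\langle H,s_v\rangle^2\le CN^{-7/8}=o(k^{-2})$, and Markov's inequality finishes the proof. □

A learner has no reason to spread its queries. The next lemma shows that suitably correlated noise enforces the hypothesis of Lemma 3 wherever the queries are placed. For $0<\gamma\le1$, put
$$\alpha=\gamma^2/k^2,\qquad n_0=\lceil k^{1-5\theta}/\gamma^2\rceil,\qquad K(z,z')=\alpha\exp(\langle z,z'\rangle/\sqrt p).$$

**Lemma 4.** *Take at most $n_0$ points $z_t\in\mathbb R^p$, not necessarily distinct, with $\|z_t\|^2\le2p$. Let $K$ be the matrix with entries $K(z_s,z_t)$, and let $Z$ be the matrix with rows $\gamma z_t^\otimes$. For large $k$,*
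$$\|Z^\top(K+I)^{-1}Z\|_F\le k^{1-3\theta}\sqrt N.$$

*Proof.* Let $\Gamma_{st}=\langle z_s,z_t\rangle/\sqrt p$. Functions of $\Gamma$ are applied entrywise. The entrywise powers $\Gamma^{\circ j}$ are positive semidefinite. Put $W=(K+I)^{-1/2}$ and $\Theta=W\Gamma^{\circ\ell}W$.

The coordinates of $z^\otimes$ are among those of the full $\ell$th tensor power of $z$, so $ZZ^\top\preceq\gamma^2p^{\ell/2}\Gamma^{\circ\ell}$. Hence
$$\|Z^\top W^2Z\|_F=\|WZZ^\top W\|_F\le C\gamma^2\sqrt N\,\|\Theta\|_F.\tag{7}$$
Also, $\operatorname{tr}\Theta\le\operatorname{tr}\Gamma^{\circ\ell}\le n_0(2\sqrt p)^\ell$.

We split $x^\ell$ into a bounded function and a function with small Taylor coefficients. Let $R=k^{\theta/\ell}$, and fix a constant integer $J$ with $R^{\ell-J}\le k^{-\ell-2}$. Let $\Pi$ be the Taylor polynomial of $(\arcsin y)^\ell$ of degree $J-1$, and put $\omega(x)=\Pi(\sin x)$. Then $\omega(x)=x^\ell+O(x^J)$ near zero. As $\omega$ is a fixed trigonometric polynomial of degree less than $J$, we have $|\omega^{(j)}|\le CJ^j$ for all $j\ge0$.

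Write $x^\ell=b(x)+e(x)$ with $b(x)=R^\ell\omega(x/R)$. Once $R\ge J$,
$$|b(x)|\le Ck^\theta,\qquad e(x)=\sum_{j\ge J}e_j\frac{x^j}{j!},\qquad|e_j|\le CR^\ell(J/R)^j\le Ck^{-\ell-2}.$$
It follows that $\|Wb(\Gamma)W\|_F\le Cn_0k^\theta$ and
$$e(\Gamma)\preceq Ck^{-\ell-2}K/\alpha\preceq Ck^{-\ell}n_0K.$$
Since $WKW\preceq I$ and $\Theta\succeq0$,
$$\|\Theta\|_F^2=\langle\Theta,Wb(\Gamma)W\rangle+\langle\Theta,We(\Gamma)W\rangle\le Cn_0k^\theta\|\Theta\|_F+Ck^{-\ell}n_0\operatorname{tr}\Theta.$$
The last term is at most $Cn_0^2$, so $\|\Theta\|_F\le Cn_0k^\theta$. By (7), the norm in the statement is at most $Ck^{1-4\theta}\sqrt N$. □

**Lemma 5.** *For large $d$ and $L\ge2\sqrt d$, there is a random problem that is hard for some $n\ge c\,(d^{1-5\theta}/\sqrt{L_*})\,\beta^2/\epsilon^2$ queries.*

*Proof.* Let $k=\lfloor(d-2)/\ell\rfloor$. Write $x=(x_1,x_2,z)$ with $z\in\mathbb R^p$, ignoring any further coordinates. All integrals are with respect to the Gaussian marginal.

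*Construction.* For $v\in\{-1,1\}^p$, let $S_v(z)=\langle z^\otimes,s_v\rangle$ and $G_v(z)=\langle v,z\rangle/\sqrt p$. These are the product and the normalized sum of the $\ell$ independent standard normal variables $\langle v^{(i)},z^{(i)}\rangle/\sqrt k$. In terms of the monic Hermite polynomials, $\mathbb E[S_v\mid G_v]=\ell^{-\ell/2}\mathrm{He}_\ell(G_v)$. Therefore
$$\mathbb E[S_v\operatorname{sign}(t+G_v)]=2\ell^{-\ell/2}\,\mathrm{He}_{\ell-1}(-t)\,\varphi(t).\tag{8}$$
Since $\ell\equiv1\pmod4$, this is positive at $t=0$. Fix $t_0\in(0,1]$ such that it is positive on $[-t_0,t_0]$.

Put $m=\lceil\sqrt{L_*}\rceil$, $b=\beta/6$ and $r=b/(3m)$. Define a noise region and, for $1\le i\le m$, bands
$$\mathcal N=\{|x_1|\le b(|x_2|+1+\|z\|/\sqrt p)\},$$
$$\mathcal B_i=\{1\le x_2\le2,\ \ |x_1-3rix_2|\le t_0r,\ \ \|z\|^2\le2p\}.$$
The bands are disjoint subsets of $\mathcal N$. Each has probability at most $r$, even conditionally on $z$. By (1), $\mathbb P(\mathcal N)\le\beta/2$.

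Choose $j\in\{1,\dots,m\}$ and $v$ uniformly, and let
$$h^*(x)=\operatorname{sign}(x_1-3rjx_2+rG_v(z)).$$
The restriction to $\|z\|^2\le2p$ changes the expectation in (8) by $o(1)$. Hence, for a constant $c_1>0$,
$$\int_{\mathcal B_j}h^*S_v\ge c_1r.\tag{9}$$
Set $\gamma=10\epsilon/(c_1r)$. Then $\gamma\le Cme^{-L}\le1$ for large $d$.

Independently of $j$ and $v$, draw independent centered Gaussian processes $g_1,\dots,g_m$ on $\mathbb R^p$ with covariance $K$. These are the decoys. They can be realized as random power series. Let
$$g(x)=\sum_i1_{\mathcal B_i}(x)g_i(z),\qquad f(x)=g(x)+\gamma1_{\mathcal B_j}(x)S_v(z).$$
Outside $\mathcal N$, the label is $\operatorname{sign}x_1$. Inside $\mathcal N$, it is $\operatorname{sign}(f(x)+\xi)$ with a fresh standard normal $\xi$. Thus $\operatorname{sign}x_1$ has error at most $\beta/2$. We help the learner by revealing $f(x)+\xi$ itself, and we allow it $n=\lfloor10^{-5}mn_0\rfloor$ queries. This $n$ has the size claimed.

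*The excess error.* If $h^*(x)\ne\operatorname{sign}x_1$, then $|x_1|\le b|x_2|+r|G_v|$. For $L\ge d$ this cannot happen outside $\mathcal N$, because $r|G_v|\le b\|z\|/\sqrt p$. For $L<d$, by (1) it happens outside $\mathcal N$ with probability at most
$$\mathbb E(r|G_v|-b)_+\le re^{-9m^2/2}\le\epsilon.$$
Inside $\mathcal N$, the mean label is $2\Phi(f)-1$, which differs from $\sqrt{2/\pi}\,f$ by at most $|f|^3$. Together with (9), this gives
$$\operatorname{err}(\hat h)-\operatorname{err}(h^*)\ge\frac1{\sqrt{2\pi}}\Big(c_1\gamma r+\int(h^*-\hat h)g-\gamma\int_{\mathcal B_j}\hat hS_v\Big)-\int|f|^3-\epsilon.\tag{10}$$
We show that, with probability at least $0.95-o(1)$, each of the three terms containing an integral is $o(\gamma r)$ in absolute value. Since $c_1\gamma r=10\epsilon$, the right side then exceeds $2\epsilon$.

*The cubic term.* On the bands, $K(z,z)\le\gamma^2e^{2\sqrt d}$. Hence $\mathbb E\int|f|^3\le Cmr\gamma^3e^{3\sqrt d}$. This is $o(\gamma r)$, because $m\gamma^2e^{3\sqrt d}\le Cd^{3/2}e^{-\sqrt d}$. Markov's inequality gives the claim.

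*The decoys cannot be exploited.* Condition on $j$ and $v$, and let $\mathcal K$ be the covariance function of $g$. The Gaussian moment generating function gives
$$\int\mathcal K(x,x')^2\,dP(x)\le e^4\alpha^2r\quad\text{for all }x',\qquad\iint\mathcal K\le e\alpha mr^2.$$
Given the run, $g$ is again Gaussian. Each query depends only on earlier answers and the learner's coins, so the usual regression formulas apply. The posterior covariance is
$$\mathcal K(x,x')-\mathbf k_x^\top(\mathbf K+I)^{-1}\mathbf k_{x'},$$
where $\mathbf K$ is the covariance matrix of $g$ at the query points and $\mathbf k_x$ lists their covariances with $g(x)$.

Let $\bar g$ be the posterior mean. By the law of total variance,
$$\mathbb E\bar g(x)^2=\mathbb E\,\mathbf k_x^\top(\mathbf K+I)^{-1}\mathbf k_x\le\mathbb E\|\mathbf k_x\|^2,$$
so $\mathbb E\int\bar g^2\le e^4n\alpha^2r$. Both $h=\hat h$ and $h=h^*$ are fixed given the run. The bands have total probability at most $mr$, so
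$$\mathbb E\Big(\int hg\Big)^2\le mr\,\mathbb E\int\bar g^2+\iint\mathcal K\le Cmr^2(n\alpha^2+\alpha)=o(\gamma^2r^2).$$
Here we used $n\le mk/\gamma^2$ and $m\le C\sqrt k$. Again Markov's inequality gives the claim.

*The signal is not found.* Fix $j$, and let $\mathcal E_j$ be the event that the learner attempts more than $n_0$ queries in $\mathcal B_j$. The learner, stopped when $\mathcal E_j$ occurs, can be simulated by a sensing strategy. The auxiliary randomness supplies the learner's coins and all answers outside $\mathcal B_j$.

At the $t$th query in $\mathcal B_j$, form the matrices $K$ and $Z$ of Lemma 4 for the queries made in that band so far. Let $K+I=\mathbf C\mathbf C^\top$ be the Cholesky factorization, which extends the previous one by a row. Take $u_t$ to be the $t$th row of $\mathbf C^{-1}Z$, and answer the query with $(\mathbf Cy)_t$. Since $\mathbf Cy=Zs+\mathbf C\xi$, each answer has the correct conditional law given the earlier ones. Unused steps are padded with $u_t=0$. We have $D=Z^\top(K+I)^{-1}Z$, so Lemma 4 shows that Lemma 3 applies.

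Under $\mathbb P_0$, the simulation follows the run with $f=g$, whose law does not depend on $j$. Hence $\sum_j\mathbb P_0(\mathcal E_j)\le n/n_0\le10^{-5}m$. By Lemma 3 and concavity, the probability of $\mathcal E_j$ in the true run, averaged over $j$, is at most
$$13\sqrt{10^{-5}}+o(1)<0.05.$$

Let $H=0$ on $\mathcal E_j$, and $H=r^{-1}\int_{\mathcal B_j}\hat h(x)z^\otimes$ otherwise. The coordinates of $z^\otimes$ are orthonormal functions of $z$, and $|\mathbb E[\hat h1_{\mathcal B_j}\mid z]|\le r$. Bessel's inequality therefore gives $\|H\|\le1$. By the second claim of Lemma 3, outside $\mathcal E_j$ and an event of probability $o(1)$,
$$\Big|\gamma\int_{\mathcal B_j}\hat hS_v\Big|=\gamma r\,|\langle H,s_v\rangle|\le\gamma r/k.$$
This bounds the last remaining term of (10). □

For proper learners, a simpler construction gives a larger bound. We make $\operatorname{sign}x_1$ perform poorly near its own boundary, which forces the learner to tilt it in some direction.

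**Lemma 6.** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$ and $\epsilon\le c\beta$, some random problem is hard for $n\ge cd\beta^2/\epsilon^2$ queries against proper learners.*

*Proof.* Write $x=(t,z)$, and put $b=\beta/2$ and $\gamma=C_2\epsilon/b\le1/4$, with $C_2$ a large constant. Draw a uniform unit vector $v\in\mathbb R^{d-1}$, and let
$$\mathbb E[Y\mid x]=\begin{cases}\operatorname{sign}t,&|t|>b,\\ -\tfrac12\operatorname{sign}t+\gamma\operatorname{sign}\langle v,z\rangle,&|t|\le b.\end{cases}$$
Then $\operatorname{sign}t$ has error at most $b$, and separators at an angle of $\pi/2$ or more from it have error at least $1/2-b$. So we may assume that the output is $h_{a,u}=\operatorname{sign}(t+a\langle u,z\rangle)$, with $a\ge0$ and $\|u\|=1$.

Put $G=\langle u,z\rangle$, $G'=\langle v,z\rangle$ and $\Psi(a,u)=2(\operatorname{err}(\operatorname{sign}t)-\operatorname{err}(h_{a,u}))$. By the symmetry of $t$,
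$$\Psi(a,u)=\mathbb E\Big[\big(\tfrac12+\gamma\operatorname{sign}(GG')\big)1_{|t|\le\min\{b,a|G|\}}\Big]-\mathbb P(b<|t|<a|G|).$$
Restricting the first term to $|G|\ge1$ and applying (1) to the second gives $\Psi(b/5,v)\ge b/50$. If $a\le b/100$, then $\Psi(a,u)\le b/100$. If $a>b/100$ and $\langle u,v\rangle\le1/2$, then
$$\Psi(a,v)-\Psi(a,u)\ge2\gamma\,\mathbb P(|t|\le b/100)\,\mathbb P(|G|\ge1,\ GG'<0)\ge c\gamma b.$$
For large $C_2$ and small $\epsilon/\beta$, the excess error is therefore at least $2\epsilon$ unless $\langle u,v\rangle>1/2$.

If $\gamma$ is replaced by $0$, the run is independent of $v$, and this last event has probability at most $e^{-(d-1)/8}$. Each query adds at most $2\gamma^2$ to the relative entropy between the two experiments. By the data processing inequality, the probability of the event in the true experiment is at most $8(2n\gamma^2+\ln2)/(d-1)$. This is at most $1/4$ when $d$ is large and $n\le cd/\gamma^2$. □

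### 4.2 Lower Bound for Deterministic Targets

As in [1], we replace the noise by a randomly chosen target that varies on a very fine scale.

**Lemma 7.** *Suppose that some random problem is hard for $n\ge1$ queries. Then every learner that is $(\epsilon,1/4)$-successful on $\mathcal P_\beta^{\rm det}$ makes more than $n/4$ queries in expectation on some problem in $\mathcal P_\beta^{\rm det}$. The same holds with both statements restricted to proper learners.*

*Proof.* Project the random problem $P$ to the sphere, and let $\mu(x)=\mathbb E[Y\mid x]$. Partition the sphere into finitely many cells, each of positive probability at most $\zeta$, and let $\bar\mu$ be the cellwise average of $\mu$. Given $P$, draw a target $g$ that is constant on each cell, with independent values in $\{-1,1\}$ of mean $\bar\mu$.

Take a successful learner. If it attempts query number $n+1$, stop it and output $\operatorname{sign}x_1$. Its run on $g$ can be simulated with $n$ queries to $P$. When a cell is first visited, we query a uniform point of the cell, and we reuse the answer on later visits. The simulation is subject to the hardness assumption.

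Let $h$ be any classifier determined by $P$ and the run. The values of $g$ on unvisited cells are still independent, so these cells contribute to $\int h(g-\bar\mu)$ a centered term of variance at most $\zeta$. Hence
$$\mathbb E\Big|\int hg-\int h\mu\Big|\le\mathbb E\|\mu-\bar\mu\|_1+2n\zeta+\sqrt\zeta.$$
Along a sequence of nested partitions with vanishing diameters, the right side tends to zero by martingale convergence and dominated convergence.

Apply this to the output, to $\operatorname{sign}x_1$, and to an optimal separator for $P$. For a fine enough partition, the following then holds with probability at least $2/3$: the target $g$ defines a problem in $\mathcal P_\beta^{\rm det}$, and the stopped learner has excess error more than $\epsilon$ on it.

If the expected number of queries were at most $n/4$ on every problem in $\mathcal P_\beta^{\rm det}$, Markov's inequality would bound this probability by $1/4+1/4$, a contradiction. □

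Combining Lemma 7 with Lemma 5 for $\theta=\min\{\eta/6,1/12\}$ gives our main lower bound. The spare factor $d^\theta$ absorbs the constants.

**Theorem 2.** *For every $\eta>0$ there is a $d_0$ such that the following holds. Let $d\ge d_0$, $\beta\le1/32$, $\epsilon\le\beta e^{-2\sqrt d}$ and $\delta\le1/4$. Every learner that is $(\epsilon,\delta)$-successful on $\mathcal P_\beta^{\rm det}$ makes, on some problem in $\mathcal P_\beta^{\rm det}$, an expected number of queries of at least*
$$\frac{d^{1-\eta}}{\sqrt{L_*}}\cdot\frac{\beta^2}{\epsilon^2}.$$
*For $\epsilon\le\beta e^{-d}$, this equals $d^{1/2-\eta}\beta^2/\epsilon^2$.*

Combining Lemma 7 with Lemma 6 gives the bound for proper learners.

**Theorem 3.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $\beta\le1/32$, $\epsilon\le c\beta$ and $\delta\le1/4$. Every proper learner that is $(\epsilon,\delta)$-successful on $\mathcal P_\beta^{\rm det}$ makes at least $cd\beta^2/\epsilon^2$ queries in expectation on some problem in $\mathcal P_\beta^{\rm det}$.*

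Theorem 1 allows noisy labels and only filters a stream, whereas Theorem 2 assumes deterministic labels and allows arbitrary queries. For constant $\delta$, in the range where both apply, neither the absence of noise nor the freedom to synthesize queries can therefore save more than a factor $d^{o(1)}$. By Theorem 3, the freedom to leave $F$ saves a factor $\Omega(\sqrt{L_*})$.

## 5 Conclusions

For homogeneous linear separators under the uniform distribution and $\beta\le1/32$, the factor missing from the lower bound $\Omega(\beta^2/\epsilon^2)$ is $d^{1/2+o(1)}$ at high accuracy and constant confidence. The factor $d$ of the distribution-free theory remains necessary for learners that must output a separator.

Our bounds differ by a factor $d^{o(1)}$, and we have not shown that $\sqrt d$ is the exact order. They match only when $\ln(\beta/\epsilon)\ge2\sqrt d$. For larger $\epsilon$, the decoys are too large for our analysis, and we do not know the optimal dependence on $\ln(\beta/\epsilon)$. It also remains to be seen which other classes and distributions allow the dichotomy of Lemma 1 to reduce the dependence on the dimension.
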